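# THE EXACT SAMPLE COMPLEXITY OF RESTAURANT WAIT TIME REPORTING AT HIGH CONFIDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restaurant has a known prior on a finite set $T$ of wait times and learns a signalling scheme from sampled customers. For linear utilities, Compton and Wang [6] obtain error $\varepsilon$ from $O(|T|B/\varepsilon^3)$ samples, where $B$ is the number of bits of precision. A standard argument reduces this to $2\ln(2/\delta)/\varepsilon^2$ at confidence $1-\delta$. We determine the optimal number of samples, including its leading constant, for every prior as $\varepsilon$ and $\delta$ both tend to zero. For non-crossing utilities, linear or not, a polynomial-time rule needs at most $(1/8+o(1))\ln(1/\delta)/\varepsilon^2$ samples, and $1/8$ is the best constant valid for all priors. For a fixed prior we give the constant in closed form for nonincreasing non-crossing utilities and for unrestricted utilities, and by a variational formula for linear utilities. In the same limit, maximizing attendance on the sample needs between two and four times the optimal number of samples.

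## 1. Introduction

A restaurant that posts its wait time online must decide how much to reveal. The best choice depends on how patient its customers are, and it can only survey some of them. How many must it survey, and what should it do with their answers?

Compton and Wang [6] propose solving a linear program for the scheme that does best on the sample. We show that this wastes data when high confidence is required. The reason is already visible with two wait times.

### 1.1. An Illustrative Example

Suppose the wait is 10 or 30 minutes with equal probability. An unknown share $x$ of customers come when the expected wait is at most 20 minutes. The others come only when they are sure it is 10 minutes. Silence attracts a share $x$, full disclosure attracts $1/2$, and one of the two is optimal.

After $m$ samples, the restaurant knows $x$ to within about $h=\sqrt{\ln(1/\delta)/(2m)}$. If its estimate is close to $1/2$, committing to either scheme can lose about $h$. Disclosing on a random half of the nights loses only about $h/2$. Halving the loss is worth a factor of four in samples.

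In general, a large set of schemes may be nearly tied, and the restaurant should move toward the center of that set. We show that the radius of the set determines the sample complexity. We also show that, for non-crossing customers, the radius is never larger than in this example, however many wait times and customer types there are. The precise statements are Theorems 3.1 and 3.2.

## 2. Related Work

The persuasion framework and the merging of signals are due to Kamenica and Gentzkow [10]. Our model and linear program follow [6]. For linear utilities we use the description of feasible posterior means in [9] and a discrete version of the price functions of Dworczak and Martini [8].

The bound of [6] is not the strongest one available from known tools. For non-crossing customers, the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [14] estimates the value of every scheme to within $\varepsilon/2$ from $2\ln(2/\delta)/\varepsilon^2$ samples. We treat this as the baseline and do not claim the exponent $2$ as new. Our bound is asymptotically at least 16 times smaller. The gain grows without bound as the optimal attendance approaches $0$ or $1$.

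Unknown receiver types have mostly been studied online, with a finite list of types [5, 2]; see [15] for Stackelberg games. Balcan, Pagare and Singh [1] prove an $\widetilde O(\varepsilon^{-3})$ sample bound for a different problem that combines persuasion with pricing. These results concern rates rather than leading constants.

Several statistical ideas we use have precedents. Yang and Yuan [16] show that, in linear stochastic optimization, local minimax risk has order $m^{-1/2}$ exactly when the optimal face is not a single point. Bitar [3] shows that distributionally robust regret minimization pulls decisions toward the center of the feasible set. Kitagawa, Lee and Qiu [11] show that nonlinear regret criteria favor fractional treatment rules. Cancelling sampling error with a negative quadratic term is the offset method of [13]. Our contribution is the exact high-confidence sample complexity of persuasion, the geometry that evaluates it, and efficient rules that attain it for non-crossing customers.

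## 3. Our Model

The wait times are $T=\{t_1<\dots<t_n\}$, with $n\ge2$. The prior $g=(g_1,\dots,g_n)$ is known and has positive entries. A *customer* is a utility vector $u\in\mathbb R^n$, and comes at posterior $q$ iff $\sum_jq_ju_j\ge0$. A *scheme* is a randomized map from $T$ to a finite set of signals. Its *attendance function* $a(u)$ is the probability that customer $u$ comes. Let $\mathcal A$ be the set of attendance functions.

A *population* $P$ is a finitely supported distribution of customers. None of our bounds depends on the size of its support. We write $Pf$ for expectation, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. The optimal attendance is $v=\max_{a\in\mathcal A}Pa$, and the *regret* of $a$ is $R(a)=v-Pa$.

A population is *non-crossing* if any two of its customers satisfy $u\ge u'$ or $u'\ge u$ coordinatewise. Every signal then attracts an upper set in this order, so attendance functions are nondecreasing in $u$. We consider three families:

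- $\mathcal P_{\rm lin}$: populations of linear customers, $u_j=\theta-t_j$, where $\theta$ is the customer's cutoff.
- $\mathcal P_{\rm nc}$: non-crossing populations whose utilities are nonincreasing in the wait time.
- $\mathcal P_{\rm all}$: all populations.

A *rule*, possibly randomized, sees the utility vectors of $m$ independent customers from $P$ and returns a scheme. It *succeeds* on a family if, for every $P$ in the family, its regret is at most $\varepsilon$ with probability at least $1-\delta$.

Let $P_m$ be the empirical population, $\|\cdot\|_m$ its norm and $\hat v$ its optimal attendance. An *empirical maximizer* is any rule that always returns a scheme with $P_ma=\hat v$. Throughout,
$$L=\ln(1/\delta)\ge1,\qquad z=\sqrt{2L/m},$$
and $C$ denotes an absolute constant that may change from line to line.

**Theorem 3.1.** *There is a polynomial-time rule such that, for every prior, every non-crossing population and every $m$, with probability at least $1-\delta$ its regret is at most*
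$$\sqrt{\frac{v(1-v)}{2m}}\,\bigl(\sqrt L+C\bigr)+\frac{CL}{m}.$$

Thus $O(L/\varepsilon^2)$ samples always suffice, and $(1/8+o(1))L/\varepsilon^2$ suffice as $\varepsilon,\delta\to0$, uniformly in $T$ and the prior. Also, $O(L/(\varepsilon^2v))$ samples give a $1-\varepsilon$ fraction of the optimum. The rule does not need to know $v$.

For the second theorem, let $\mathcal A_\eta(P)=\{a\in\mathcal A:R(a)\le\eta\}$. Write $\operatorname{rad}$ for the radius of the smallest enclosing ball and $\operatorname{diam}$ for the diameter, both in $L^2(P)$. For a family $\mathcal P$, put
$$\sigma=\lim_{\eta\downarrow0}\sup_{P\in\mathcal P}\operatorname{rad}\mathcal A_\eta(P),\qquad D=\lim_{\eta\downarrow0}\sup_{P\in\mathcal P}\operatorname{diam}\mathcal A_\eta(P).$$

**Theorem 3.2.** *Fix a prior and one of the three families. As $\varepsilon\to0$ and $\delta\to0$, at any relative speed, the least number of samples with which some rule succeeds is*
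$$(2\sigma^2+o(1))\,\frac{\ln(1/\delta)}{\varepsilon^2}.$$
*With $\rho=\max\{g_1,1/2\}$, the constant is as follows.*

*(a) For $\mathcal P_{\rm nc}$, $2\sigma^2=\rho(1-\rho)/2$. This equals $1/8$ whenever $g_1\le1/2$.*

*(b) For $\mathcal P_{\rm lin}$, $\sigma$ is given by Lemma 5.4. It satisfies $0<2\sigma^2\le\rho(1-\rho)/2$, with equality on the right when $n=2$.*

*(c) For $\mathcal P_{\rm all}$, $2\sigma^2=1/2$.*

*In (a) and (b), a polynomial-time rule attains the bound. For every empirical maximizer, the least successful sample size is $(2D^2+o(1))\ln(1/\delta)/\varepsilon^2$. The ratio $D^2/\sigma^2$ lies in $[2,4]$, and equals $4$ in (a) and (c).*

## 4. Relating Signalling Schemes to Attendance

We first restate the linear program of [6] for general utilities. For each subset $S$ of the support of $P$, introduce a vector $x_S\in\mathbb R^n_{\ge0}$. If $P$ is non-crossing, use only the upper sets. Impose
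$$\sum_Sx_S=g,\qquad \sum_jx_{S,j}u_j\ge0\quad(u\in S),$$
and put $y(u)=\sum_{S\ni u}\sum_jx_{S,j}$. Let $Y(P)$ be the polytope of all such $y$.

**Lemma 4.1.** *On the support of $P$, every attendance function belongs to $Y(P)$, and every $y\in Y(P)$ is at most some attendance function.*

*Proof.* Given a scheme, merge the signals that attract exactly $S$. Let $x_{S,j}$ be the joint probability of the merged signal and $t_j$. This is feasible and gives $y=a$. Conversely, given $x$, send signal $S$ at $t_j$ with probability $x_{S,j}/g_j$. Every member of $S$ comes on that signal. □

In particular, the maximum defining $v$ is attained. Our rules choose a center $c$ with values in $[0,1]$ and a weight $0<\lambda\le1/2$. They then solve
$$\text{maximize}\quad P_my-\lambda\|y-c\|_m^2\quad\text{over }y\in Y(P_m).\tag{4.1}$$
For a non-crossing sample this is a convex quadratic program with $O(mn)$ variables, so it can be solved in polynomial time [12]. For running times we take the inputs to be rational, and round irrational parameters to relative precision $1/m$. This does not affect the bounds.

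**Lemma 4.2.** *Let $\hat a$ be the attendance function of the scheme obtained from (4.1). Then $\hat a$ equals the maximizer on the sample, and every $a\in\mathcal A$ satisfies*
$$P_m(a-\hat a)+\lambda\|a-\hat a\|_m^2\le\lambda\|a-c\|_m^2.$$

*Proof.* Since $\lambda\le1/2$, the objective $J$ is strictly increasing in each coordinate on $[0,1]$. By Lemma 4.1, $\hat a$ is feasible and dominates the maximizer, so the two agree. First-order optimality for the concave quadratic $J$ gives $J(a)\le J(\hat a)-\lambda\|a-\hat a\|_m^2$. Rearrange and drop the term $-\lambda\|\hat a-c\|_m^2$. □

As in [6, Lemma 6.2], the output can be simplified afterwards.

**Lemma 4.3.** *For a non-crossing population and $\gamma>0$, the output of (4.1) can be reduced, using only the sample, to at most $2/\gamma+1$ signals at a loss of at most $\gamma$.*

*Proof.* By Lemma 4.2, each signal $S$ that is used attracts exactly $S$ within the sample. The sample therefore reveals the order of the nested sets that these signals attract in the population.

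Group consecutive signals greedily, so that each group is a single signal or has probability at most $\gamma$. Two adjacent groups have total probability above $\gamma$, which bounds the number of groups. A merged group attracts everyone attracted by all of its signals. Its loss is thus at most $\gamma$ times the difference between its largest and smallest attracted shares. These differences sum to at most $1$. □

## 5. Structure of Nearly Optimal Signalling Strategies

We begin with a standard fact about enclosing balls.

**Lemma 5.1.** *For a nonempty totally bounded set $K$ in a Hilbert space,*
$$(\operatorname{rad}K)^2=\sup_\pi\tfrac12\,\mathbb E\|a-a'\|^2,$$
*where $a,a'$ are independent draws from a finitely supported distribution $\pi$ on $K$. If $K$ is finite, some $\pi$ has all of its support at distance exactly $\operatorname{rad}K$ from its mean.*

*Proof.* The expression inside the supremum is the variance $V(\pi)=\min_c\mathbb E\|a-c\|^2$, which is at most $(\operatorname{rad}K)^2$. For finite $K$, take a maximizer $\pi$ with mean $c$. The derivative of $V$ toward the point mass at $b$ is $\|b-c\|^2-V(\pi)$. It is nonpositive for all $b\in K$ and averages to zero under $\pi$. This proves both claims for finite $K$. Finite nets give the general case. □

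It follows that $2\sigma^2\le D^2\le4\sigma^2$. The next lemma is the source of the constant $1/8$.

**Lemma 5.2.** *Let $P$ be non-crossing. Choose a customer $u_0$ and a function $\chi$ with $P\chi=v$ that equals $1$ above $u_0$, equals $0$ below $u_0$, and has $\chi(u_0)\in[0,1]$. Put $c=(v+\chi)/2$. Then every $a\in\mathcal A$ satisfies*
$$\|a-c\|^2\le\frac{v(1-v)}4+R(a).$$

*Proof.* Expanding the square gives
$$\|a-c\|^2=\tfrac14\|\chi-v\|^2+\langle a-v,a-\chi\rangle.$$
The first term is at most $v(1-v)/4$, because $\chi^2\le\chi$. Let $\tau=a(u_0)$. Since $a$ is nondecreasing and lies in $[0,1]$, we have $(a-\tau)(a-\chi)\le0$ at every customer. Hence
$$\langle a-v,a-\chi\rangle\le(\tau-v)P(a-\chi)=(v-\tau)R(a)\le R(a).\qquad\square$$

**Lemma 5.3.** *For $\mathcal P_{\rm nc}$, $D^2=4\sigma^2=\rho(1-\rho)$. The same holds for $\mathcal P_{\rm lin}$ when $n=2$. For $\mathcal P_{\rm all}$, $D^2=4\sigma^2=1$.*

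*Proof.* Since $D\le2\sigma$, it suffices to bound $\sigma$ from above and $D$ from below.

Let $P\in\mathcal P_{\rm nc}$. Customers with $u_1<0$ never come. Let $\kappa$ be the share of the other customers; if $\kappa=0$, the radius is zero. Conditional on being one of the others, the optimal attendance $v'$ is at least $g_1$, by full disclosure. Applying Lemma 5.2 to the conditional population gives
$$(\operatorname{rad}\mathcal A_\eta(P))^2\le\kappa\Bigl(\frac{v'(1-v')}4+\frac\eta\kappa\Bigr)\le\frac{\rho(1-\rho)}4+\eta.$$

For the lower bound, use utilities $\mathbf 1[t=t_1]-b$. Such a customer comes iff $q_1\ge b$. Give a share $\rho$ the value $b=g_1$, and the rest $b=g_1/\rho$. Attendance at posterior $q$ is at most $\rho q_1/g_1$, so $v\le\rho$.

Silence has attendance vector $(1,0)$. Splitting the prior into $q_1=g_1/\rho$ with probability $\rho$, and $q_1=0$ otherwise, has attendance vector $(\rho,\rho)$. Both are optimal, and their squared distance is
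$$\rho(1-\rho)^2+(1-\rho)\rho^2=\rho(1-\rho).$$
When $n=2$, these utilities are positive multiples of linear ones. Since $\mathcal P_{\rm lin}\subset\mathcal P_{\rm nc}$, that case follows too.

For $\mathcal P_{\rm all}$, the constant center $1/2$ shows that $\sigma\le1/2$. For small $\gamma>0$, take two equally likely customers who come iff $q_1\ge g_1+\gamma$ and iff $q_1\le g_1-\gamma$, respectively. No signal attracts both, so $v\le1/2$. The splittings $q_1\in\{0,g_1+\gamma\}$ and $q_1\in\{g_1-\gamma,1\}$ both attain $1/2$. As $\gamma\to0$, their attendance vectors tend to $(1,0)$ and $(0,1)$. Hence $D\ge1$. □

For linear customers, $a(\theta)=H(\theta)$, where $H$ is the distribution function of the posterior mean $X$. Let $G$ be the distribution function of the wait time, and put
$$I_H(x)=\int_{-\infty}^xH=\mathbb E(x-X)_+.$$
Let $\mathcal H$ consist of the distribution functions on $[t_1,t_n]$ with $I_H\le I_G$ and $I_H(t_n)=I_G(t_n)$. Its finitely supported members are exactly those induced by schemes [9].

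For $\beta\in T$ and $t_1\le\alpha<\beta$, define
$$\mathcal H_{\alpha,\beta}=\{H\in\mathcal H:\ H(x)=0\text{ for }x<\alpha,\ \ I_H(\beta)=I_G(\beta)\}.$$
Let $r_{\alpha,\beta}$ be its radius in $L^2$ of the uniform distribution on $[\alpha,\beta]$, with $r_{\alpha,\beta}=0$ if the set is empty. The next lemma says that cutoffs spread uniformly over an interval are the hardest to learn.

**Lemma 5.4.** *For $\mathcal P_{\rm lin}$, $\sigma=\sup_{\alpha,\beta}r_{\alpha,\beta}>0$.*

*Proof.* The supremum is positive because $\mathcal H_{t_1,t_n}$ contains both silence and full disclosure.

*Lower bound.* Take $H_1,\dots,H_k\in\mathcal H_{\alpha,\beta}$. Partition the line into short intervals, with a cut at $\beta$, and collapse the mass of $H_i$ in each interval to its mean. This preserves membership in $\mathcal H_{\alpha,\beta}$ and changes $H_i$ arbitrarily little in $L^2$. We may therefore assume that the supports are finite.

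Draw a uniform point of $[\alpha,\beta]$ and round it down to the finite set consisting of $\alpha$ and all these supports. Let $P$ be the resulting population of cutoffs. Every $H\in\mathcal H$ satisfies
$$PH\le\frac1{\beta-\alpha}\int_\alpha^\beta H\le\frac{I_G(\beta)}{\beta-\alpha},$$
with equality for each $H_i$. So the $H_i$ are all optimal for $P$. Rounding does not change their pairwise distances, and Lemma 5.1 gives $\sigma\ge r_{\alpha,\beta}$.

*Upper bound.* For a population $P$, let $f(x)=P(\theta\ge x)$, so that a scheme has value $\mathbb Ef(X)$. The concave envelope of $q\mapsto f(\mathbb E_qt)$ equals $v$ at $g$ [10]. Since $g$ is interior, there is a linear function $\ell$ with $\ell(g)=v$ and $\ell(q)\ge f(\mathbb E_qt)$ for every posterior $q$. On $[t_1,t_n]$, define
$$p(x)=\min\{\ell(q):\mathbb E_qt\le x\}.$$
Then $p\ge f$ and $\sum_jg_jp(t_j)\le v$. The function $p$ is convex, nonincreasing and affine between consecutive wait times, so
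$$p(x)=\omega_0+\sum_{j\ge2}\omega_j(t_j-x)_+$$
with nonnegative coefficients. They are bounded in terms of the prior, because $p(t_1)\le1/g_1$. Every scheme satisfies
$$R(H)\ge\mathbb E[p(X)-f(X)]+\sum_{j\ge2}\omega_j\bigl(I_G(t_j)-I_H(t_j)\bigr),\tag{5.1}$$
and all terms on the right are nonnegative.

Fix $k$. The empirical distribution of $k$ draws from $\pi$ has expected variance $(1-1/k)V(\pi)$. By Lemma 5.1, there are therefore populations $P^\nu$ and schemes $H_1^\nu,\dots,H_k^\nu$, with regrets tending to zero as $\nu\to\infty$, such that
$$\liminf_\nu\frac1{2k^2}\sum_{i,i'}P^\nu(H_i^\nu-H_{i'}^\nu)^2\ge(1-1/k)\sigma^2.\tag{5.2}$$
Pass to a subsequence along which the coefficients of $p^\nu$ converge, to those of a function $p$, and each $H_i^\nu$ converges weakly to some $H_i\in\mathcal H$. Let $\alpha$ be the least point of the supports of the $H_i$.

Since $f^\nu\le1$, (5.1) shows that $p\le1$ on these supports. In particular, $p(\alpha)\le1$. It also shows that $H_i\in\mathcal H_{\alpha,t_j}$ whenever $\omega_j>0$ and $t_j>\alpha$.

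For independent $X\sim H_i^\nu$ and $X'\sim H_{i'}^\nu$, we have $P^\nu(H_i^\nu H_{i'}^\nu)=\mathbb Ef^\nu(\max\{X,X'\})$. By (5.1), replacing $f^\nu$ with $p^\nu$ changes this by at most the sum of the two regrets. Consequently
$$P^\nu(H_i^\nu H_{i'}^\nu)\longrightarrow\omega_0+\sum_{j:\,t_j>\alpha}\omega_j\int_\alpha^{t_j}H_iH_{i'}.$$
Expand the squares in (5.2) and apply Lemma 5.1 to each integral. This gives
$$(1-1/k)\sigma^2\le\sum_{j:\,t_j>\alpha}\omega_j(t_j-\alpha)\,r_{\alpha,t_j}^2.$$
The weights on the right sum to at most $p(\alpha)\le1$. Letting $k\to\infty$ completes the proof. □

## 6. Optimizing for m Sampled Customers

We use Bousquet's inequality [4]. Let $Z=\sup_hP_mh$ over a separable class of functions with $Ph=0$, $|h|\le b$ and $Ph^2\le V$. Then, with probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+\sqrt{\frac{2x(V+2b\,\mathbb EZ)}m}+\frac{bx}{3m}\le2\,\mathbb EZ+\sqrt{\frac{2xV}m}+\frac{4bx}{3m}.\tag{6.1}$$
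Our classes are separable because populations have finite support.

**Lemma 6.1.** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions containing $0$. Suppose that $\|f\|\le A$ on $\mathcal F$ and $\mathbb E\sup_{\mathcal F}|(P-P_m)f|\le M$. With probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies*
$$(P-P_m)f\le z\|f\|+2M+\frac{3A}{\sqrt m}+\frac{8L}m.$$

*Proof.* Let $k=\lceil\sqrt L\rceil$ and $x=L+\ln(2k)$. Then $x\le L+2\sqrt L$, so $\sqrt x\le\sqrt L+1$ and $x\le3L$. For $j=1,\dots,k$, apply (6.1) with $b=2$ to the functions $Pf-f$ with $\|f\|\le jA/k$. The total failure probability is at most $\delta/2$. Given $f$, use the least admissible $j$, and observe that
$$\frac{jA}k\sqrt{\frac{2x}m}\le z\|f\|+\frac{zA}k+A\sqrt{\frac2m}\le z\|f\|+\frac{3A}{\sqrt m}.\qquad\square$$

We also need a weighted deviation bound of a standard kind.

**Lemma 6.2.** *Let $P$ be non-crossing and $w\ge L/m$. There is a random variable $\Gamma$ such that every nondecreasing $[0,1]$-valued function $b$ satisfies*
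$$|(P_m-P)b|\le\Gamma\,\bigl(Pb\,(1-Pb)+w\bigr).$$
*Moreover, $\mathbb E\Gamma\le C/\sqrt{mw}$, and $\Gamma\le C\sqrt{L/(mw)}$ with probability at least $1-\delta/2$.*

*Proof.* Let $\Gamma$ be the least number that works for indicators of upper sets. Every $b$ is a mixture of these, so concavity of $x(1-x)$ gives the first claim.

Represent customers by uniform quantiles, with the largest utilities first, and let $F_m$ be the empirical distribution function of the quantiles. The process $(F_m(x)-x)/(1-x)$ is a martingale. For $y\le1/2$, Doob's inequality gives
$$\mathbb E\sup_{x\le y}|F_m(x)-x|\le\sqrt{8y/m}.$$
Split $[0,1/2]$ at $w,2w,4w,\dots$, and treat $[1/2,1]$ symmetrically. We obtain
$$\mathbb E\Gamma\le2\sum_{i\ge0}\frac{\sqrt{8\cdot2^iw/m}}{2^{i-2}w}\le\frac C{\sqrt{mw}}.$$
Finally, the functions $\pm(\mathbf 1_S-P(S))/(P(S)(1-P(S))+w)$ have absolute value and variance at most $1/w$. Apply (6.1) with $x=L+\ln2$. □

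*Proof of Theorem 3.1.* Put
$$s=\tfrac12\sqrt{v(1-v)},\qquad \hat s=\tfrac12\sqrt{\hat v(1-\hat v)},\qquad r=\max\{\hat s,z\}.$$
The rule computes $\hat v$ by linear programming. It takes $c$ from Lemma 5.2 applied to $P_m$, and solves (4.1) with $\lambda=z/(2r)$. Fix an optimal $a^*$ for $P$.

*Step 1: the estimated parameters.* Let $w=s^2+C_1z^2$ and $\eta=\Gamma w$. For a large enough absolute constant $C_1$, Lemma 6.2 gives an event of probability at least $1-\delta/2$ on which
$$\Gamma\le1/2,\qquad\eta\le Cz(s+z).$$
We work on this event. Since $x(1-x)$ is 1-Lipschitz on $[0,1]$, it is always true that
$$|(P_m-P)a|\le\Gamma\,(5w+R(a))\qquad(a\in\mathcal A).\tag{6.2}$$
Thus $P_ma\le v+5\eta$ for every $a$, while $P_ma^*\ge v-5\eta$. It follows that $|\hat v-v|\le5\eta$ and $\hat v-P_ma^*\le10\eta$.

In particular, $|\hat s^2-s^2|\le Cz(s+z)$. Treating $s\ge z$ and $s<z$ separately gives $|\hat s-s|\le Cz$. Hence
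$$r\le s+Cz,\qquad s+z\le Cr,\qquad\lambda\eta\le Cz^2.$$

*Step 2: a crude bound.* Let $f=a^*-\hat a$. Lemma 5.2 gives $\|a^*-c\|_m^2\le r^2+10\eta$. By Lemma 4.2,
$$P_mf+\lambda\|f\|_m^2\le zr/2+Cz^2.\tag{6.3}$$
The right side is at most $Cw$. By (6.2), $R(\hat a)\le P_mf+10\eta+R(\hat a)/2$. Therefore $R(\hat a)\le C_2w$ for an absolute constant $C_2$.

*Step 3: the sharp bound.* Consider the deterministic set $\mathcal B=\mathcal A_{C_2w}(P)$. If $v\le1/2$, all its members have $Pa\le8w$. If $v>1/2$, all have $1-Pa\le(8+C_2)w$. In either case, any $a,a'\in\mathcal B$ satisfy
$$\|a-a'\|^2\le Cw,\qquad P(aa')\,(1-P(aa'))\le Cw.$$
The products $aa'$ are nondecreasing, so Lemma 6.2 yields $\|f\|_m^2\ge\|f\|^2-C\eta$.

By (6.2) and the bound on $\mathbb E\Gamma$, Lemma 6.1 applies to $a^*-\mathcal B$ with $A=C\sqrt w$ and $M=C\sqrt{w/m}$. Add its conclusion to (6.3). With total probability at least $1-\delta$,
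$$R(\hat a)\le z\|f\|-\lambda\|f\|^2+\frac{zr}2+C\bigl(z^2+\sqrt{w/m}\bigr).$$
The first two terms sum to at most $z^2/(4\lambda)=zr/2$. Also $\sqrt{w/m}\le s/\sqrt m+Cz^2$. Therefore
$$R(\hat a)\le zs+C\bigl(s/\sqrt m+z^2\bigr),$$
which is the claimed bound. □

To reach the constant of each prior and family, we replace the explicit center with the best one.

**Lemma 6.3.** *Fix a prior, a family and $\gamma>0$. For small enough $\varepsilon$ and $\delta$, some rule succeeds with $\lceil(2\sigma^2+\gamma)L/\varepsilon^2\rceil$ samples. It can be taken to run in polynomial time for $\mathcal P_{\rm lin}$ and $\mathcal P_{\rm nc}$. Every empirical maximizer succeeds with $\lceil(2D^2+\gamma)L/\varepsilon^2\rceil$ samples.*

*Proof.* Let $d=n$ for $\mathcal P_{\rm all}$ and $d=1$ otherwise. Put
$$\Delta=\sup_{a,a'\in\mathcal A\cup\{1\}}|(P_m-P)(aa')|.$$
Each product is a mixture of indicators of intersections of at most two halfspaces. On the support of $P$, these sets have VC dimension $O(d)$. The VC expectation bound and the bounded differences inequality [7] give
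$$\mathbb E\Delta\le C\sqrt{d/m},\qquad\Pr[\Delta>\eta]\le\delta/2,\tag{6.4}$$
where $\eta=C_0\sqrt{(d+L)/m}$ and $C_0\ge1$ is absolute.

For the stated sample sizes, $\eta\to0$ and $\sqrt{d/m}+L/m=o(\varepsilon)$. Fix an optimal $a^*$. By Lemma 6.1, with probability at least $1-\delta$ we have both $\Delta\le\eta$ and
$$(P-P_m)(a^*-a)\le z\|a^*-a\|+o(\varepsilon)\qquad(a\in\mathcal A).\tag{6.5}$$
All error terms in this proof are uniform in $P$.

On this event, an empirical maximizer lies in $\mathcal A_{2\eta}(P)$. By (6.5), its regret is at most $z(D+o(1))+o(\varepsilon)$, which is eventually below $\varepsilon$.

For the optimal rule, let $K=\mathcal A_{2\eta}(P_m)$. On the same event, $a^*\in K\subset\mathcal A_{4\eta}(P)$. Squared distances between attendance functions under $P$ and $P_m$ differ by at most $4\eta$. By Lemma 5.1, the radius of $K$ in $L^2(P_m)$ is at most $\sigma+o(1)$.

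Choose a ball in $L^2(P_m)$ containing $K$, with center $c$ and radius $r$ within $o(1)$ of the smallest possible. Clip $c$ to $[0,1]$. Solve (4.1) with $\lambda=z/(2\sqrt{r^2+4\eta})$, which is at most $1/2$ once $m\ge L$. With $f=a^*-\hat a$, Lemma 4.2 and (6.5) give
$$R(\hat a)\le z\|f\|-\lambda\|f\|^2+\lambda(r^2+4\eta)+o(\varepsilon)\le z\sqrt{r^2+4\eta}+o(\varepsilon).$$
This is at most $z(\sigma+o(1))+o(\varepsilon)$, which is eventually below $\varepsilon$.

It remains to find the ball efficiently for a non-crossing sample. Sort the sample so that each $y\in Y(P_m)$ is a nonincreasing vector in $[0,1]^m$. Let $k=\lceil\log_2m\rceil$ and $i_j=\lceil jm/k\rceil$. There are at most $4^k\le4m^2$ integer sequences $k=b_0\ge b_1\ge\dots\ge b_k\ge0$. For each one, use linear programming to look for $y\in Y(P_m)$ with
$$P_my\ge\hat v-2\eta,\qquad b_j\le ky_{i_j}\le b_j+1\quad(1\le j\le k).$$
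Every member of $K$ solves one of these systems. Two solutions of the same system have squared distance at most
$$\sum_{j=1}^k\frac{i_j-i_{j-1}}m\cdot\frac{b_{j-1}-b_j+1}k\le\frac4k.$$

Replace each solution found by the attendance function $a\ge y$ of its scheme. Then $a\in K$ and $\|a-y\|_m^2\le P_m(a-y)\le2\eta$. We have found a subset of $K$ of polynomial size that is a $(2/\sqrt k+\sqrt{2\eta})$-net of $K$. Compute its smallest enclosing ball by convex quadratic programming, and enlarge the radius by this $o(1)$ amount. □

## 7. Obtaining Matching Lower Bounds

We reweight a population so that different members of a nearly tied set become best. Each of our families is closed under reweighting. The tool is a standard change of measure.

**Lemma 7.1.** *Let $Q=(1+h)P$, where $Ph=0$ and $|h|\le\kappa\le1/2$. Suppose an event has probability at least $\zeta$ under $m$ samples from $P$, and at most $\delta$ under $m$ samples from $Q$. The event may also depend on independent randomness. Then $N=m\|h\|^2$ satisfies*
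$$L\le\ln(2/\zeta)+(1/2+\kappa)N+\sqrt{8N/\zeta}.$$
*In particular, $N\ge(2-o(1))L$ if $\zeta$ is fixed and $\kappa,\delta\to0$.*

*Proof.* For $|x|\le1/2$, we have $-\ln(1+x)\le-x+x^2/2+|x|^3$ and $|\ln(1+x)|\le2|x|$. Under $P$, the log-likelihood ratio $\Lambda$ of $P^{\otimes m}$ to $Q^{\otimes m}$ therefore has mean at most $(1/2+\kappa)N$ and variance at most $4N$.

Put $\Lambda_0=(1/2+\kappa)N+\sqrt{8N/\zeta}$. By Chebyshev's inequality, the event occurs together with $\Lambda\le\Lambda_0$ with probability at least $\zeta/2$ under $P$. Hence $\delta\ge(\zeta/2)e^{-\Lambda_0}$. □

Section 5 shows that $\sigma$ and $D$ are positive for all three families.

**Lemma 7.2.** *For a fixed prior and family, as $\varepsilon,\delta\to0$, every successful rule has $m\ge(2\sigma^2-o(1))L/\varepsilon^2$.*

*Proof.* Fix $\gamma\in(0,1)$. Choose $P$ in the family and a finite subset of $\mathcal A_{\varepsilon^2}(P)$ with radius $r\ge(1-\gamma)\sigma$. By Lemma 5.1, it carries a distribution $\pi$, with mean $c$, such that $\|a-c\|=r$ throughout the support of $\pi$. For each $a$ in that support, define
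$$h_a=a-c-P(a-c),\qquad Q_a=(1+\tau h_a)P,\qquad\tau=\frac{(1+\gamma)\varepsilon}{(1-\gamma)r^2}.$$
We have $|h_a|\le2$, $\|h_a\|\le r$ and $\tau\to0$. So $Q_a$ belongs to the family once $\varepsilon$ is small.

For every $b\in\mathcal A$, we have $P(a-b)\ge-\varepsilon^2$ and $|P(a-c)|\le\varepsilon^2$. Writing $W=\langle a-c,c-b\rangle$, we get
$$Q_a(a-b)=P(a-b)+\tau\langle h_a,a-b\rangle\ge\tau(r^2+W)-2\varepsilon^2.$$
If $W\ge-\gamma r^2$, then $b$ has regret at least $(1+\gamma)\varepsilon-2\varepsilon^2>\varepsilon$ under $Q_a$.

For fixed $b$ and $a\sim\pi$, the variable $W$ has mean zero and is at most $1$. Hence
$$\Pr_\pi[W\ge-\gamma r^2]\ge\frac{\gamma r^2}{1+\gamma r^2}\ge\zeta:=\frac{\gamma(1-\gamma)^2\sigma^2}2.$$
Now let $b$ be the rule's output on samples from $P$. By averaging, there is a fixed $a$ for which the event $W\ge-\gamma r^2$ has probability at least $\zeta$. Under $Q_a$, the rule fails on this event, so its probability is at most $\delta$.

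Lemma 7.1 gives $m\tau^2r^2\ge(2-o(1))L$. Therefore
$$m\ge(2-o(1))\frac{(1-\gamma)^4}{(1+\gamma)^2}\cdot\frac{\sigma^2L}{\varepsilon^2}.$$
Let $\gamma\to0$. □

**Lemma 7.3.** *In the same limit, every successful empirical maximizer has $m\ge(2D^2-o(1))L/\varepsilon^2$.*

*Proof.* By Lemma 7.2, $m\varepsilon^2\to\infty$. Fix $\gamma\in(0,1)$. For small $\varepsilon$, choose $P$ in the family and $a_1,a_2\in\mathcal A_{\varepsilon^2}(P)$ so that
$$e=a_1-a_2-P(a_1-a_2)$$
has norm $r\ge(1-\gamma)D$. Put
$$\tau=(1+\gamma)\varepsilon/r^2,\qquad P^-=(1-\gamma\tau e)P,\qquad P^+=(1+\tau e)P.$$

Sample from $P^-$. By (6.4) and Markov's inequality, with probability at least $1/2$ the output $b$ has regret at most $C\sqrt{d/m}=o(\varepsilon)$ under $P^-$. On this event,
$$P(a_2-b)-\gamma\tau\langle e,a_2-b\rangle\le o(\varepsilon).$$
Since $P(a_2-b)\ge-\varepsilon^2$, it follows that $\tau\langle e,a_2-b\rangle\ge-o(\varepsilon)$. Consequently
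$$P^+(a_1-b)=P(a_1-b)+\tau r^2+\tau\langle e,a_2-b\rangle\ge(1+\gamma)\varepsilon-o(\varepsilon)>\varepsilon.$$
The event therefore has probability at most $\delta$ under $P^+$.

Write $P^+=(1+h)P^-$, where $h=(1+\gamma)\tau e/(1-\gamma\tau e)$. Then $h\to0$ uniformly and $P^-h^2=(1+o(1))(1+\gamma)^2\tau^2r^2$. Lemma 7.1 gives
$$m\ge(2-o(1))\frac{r^2L}{(1+\gamma)^4\varepsilon^2}.$$
Let $\gamma\to0$. □

*Proof of Theorem 3.2.* Lemma 6.3 gives the upper bounds and the running time. Lemmas 7.2 and 7.3 give the matching lower bounds. Lemmas 5.1, 5.3 and 5.4, together with $\mathcal P_{\rm lin}\subset\mathcal P_{\rm nc}$, give the constants and the bounds on $D^2/\sigma^2$. □

## 8. Conclusion and Applications

A restaurant with non-crossing customers can obtain the guarantee of Theorem 3.1 from one linear program and one convex quadratic program. The first estimates the best attendance $\hat v$. The second pulls the scheme toward the midpoint of two attendance patterns: everyone comes with probability $\hat v$, or only the most patient share $\hat v$ comes. The required survey size does not depend on the number of wait times or on numerical precision. By Lemma 4.3, $O(1/\varepsilon)$ signals suffice up to a constant factor in samples, and any number growing faster than $1/\varepsilon$ preserves the leading constant.

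Three questions remain. Our exact constants require $\delta\to0$, and we have not determined them for fixed $\delta$. For linear utilities and three or more wait times, Lemma 5.4 gives a variational formula rather than a closed form. Finally, for crossing utilities we do not claim that the optimal rule is efficient.

## References

[1] Maria-Florina Balcan, Tejas Pagare, and Karan Singh. Learning to price with persuasion. arXiv:2608.16699, 2026.

[2] Martino Bernasconi, Matteo Castiglioni, Andrea Celli, Alberto Marchesi, Nicola Gatti, and Francesco Trovò. Optimal rates and efficient algorithms for online Bayesian persuasion. arXiv:2303.01296, 2023.

[3] Eilyan Bitar. Distributionally robust regret minimization. arXiv:2412.15406, 2024.

[4] Olivier Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

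[5] Matteo Castiglioni, Andrea Celli, Alberto Marchesi, and Nicola Gatti. Online Bayesian persuasion. *Advances in Neural Information Processing Systems*, 33, 2020.

[6] Spencer Compton and Franklyn Wang. A Bayesian persuasion approach to restaurant wait time reporting in an online setting. Manuscript.

[7] Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] Piotr Dworczak and Giorgio Martini. The simple economics of optimal persuasion. *Journal of Political Economy*, 127(5):1993–2048, 2019.

[9] Matthew Gentzkow and Emir Kamenica. A Rothschild–Stiglitz approach to Bayesian persuasion. *American Economic Review*, 106(5):597–601, 2016.

[10] Emir Kamenica and Matthew Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

[11] Toru Kitagawa, Sokbae Lee, and Chen Qiu. Treatment choice with nonlinear regret. arXiv:2205.08586, 2022.

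[12] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

[13] Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *Conference on Learning Theory*, 2015.

[14] Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[15] Gerson Personnat, Tao Lin, Safwan Hossain, and David C. Parkes. Learning to play multi-follower Bayesian Stackelberg games. arXiv:2510.01387, 2025.

[16] Hanbo Yang and Ming Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
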